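# OPTIMAL RISK BOUNDS FOR THE GENERALIZED R-LEARNER: EXACT STRUCTURAL DRIFT AND SIXTH-ORDER NUISANCE ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized R-learner (GRL) feeds estimated nuisance functions into a nonlinear outcome model. Its known excess-risk bound is of order $\Omega+\sqrt\Omega\,\varepsilon+\varepsilon^2$, where $\varepsilon$ is the nuisance error and $\Omega$ is a gradient penalty that need not vanish with $\varepsilon$. We determine what can be achieved when the nuisances are black boxes. First, for every finite class of bounded continuous models, we identify the limiting minimax excess risk exactly, including its constant. Second, we remove the term $\Omega$ under the original assumptions and prove that the remaining order $\sqrt\Omega\,\varepsilon+\varepsilon^2$ is optimal. Third, we show that a nonlinear second stage can beat the fourth-order dependence of orthogonal learning. For correctly specified classes of $M$ models that satisfy a transversality and an identification condition, an explicit learner attains $\varepsilon^6+(\log M)/n$. It needs no smoothness of the nuisances in the covariates and no model for the noise. The exponent six is optimal.

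## 1 INTRODUCTION

Estimating potential outcomes and conditional average treatment effects (CATE) from observational data usually takes two stages. The first estimates nuisances, here $l_0(X)=\mathbb E[Y|X]$ and $e_0(X)=\mathbb E[T|X]$. The second fits a target model. The central question is how much first-stage error reaches the target.

**Generalized R-learning:** The R-learner (Robinson, 1988; Nie & Wager, 2021) fits $l(X)+(T-e(X))\tau(X)$. GRL (Anonymous, 2027) fits a general model $h(X,l(X),T-e(X))$ from a class $\mathcal H$, with a penalty $\Omega(h)$ on its nuisance gradients. Let $R(h)$ be the squared error of $h$ at the true nuisances, let $h_0$ minimize it, and let $\delta\eta$ be the nuisance error. The main guarantee for the penalized population solution $h^*$, Proposition 7 of that paper, is

$$R(h^*)-R(h_0)\le \Omega(h_0)+\sqrt{\kappa\,\Omega(h_0)}\,\|\delta\eta\|_2+C\|\delta\eta\|_2^2. \tag{1}$$

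The right side can stay positive even with perfect nuisances, and no lower bound accompanies it.

**Contribution I – The best possible risk bound:** We define an *irreducible structural drift* through distributions on a three-dimensional polytope and prove that it equals the limiting minimax excess risk (Theorem 2). We then improve (1) to order $\sqrt{\Omega(h_0)}\|\delta\eta\|_2+\|\delta\eta\|_2^2$, with finite-sample cost $(\log M)/n$ (Theorem 3). The nuisance terms are optimal, and attaining them without knowing the nuisance error requires leaving $\mathcal H$ (Proposition 4).

**Contribution II – Sixth-order robustness:** An outcome model that takes $\mathbb E[Y|X]$ as an input must reproduce that input on average. For the R-learner this is an identity. For other models it confines the conditional moments of $(T,Y)$ to a space curve. A score normal to the osculating plane of this curve has cubic bias. This gives a learner with values in $\mathcal H$ whose nuisance term is $\|\hat e-e_0\|_6^6$ (Theorem 6), with a matching lower bound (Theorem 7).

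## 2 RELATED WORKS

**Orthogonal learners:** Foster & Syrgkanis (2023) obtain fourth-order nuisance terms for orthogonal, strongly convex losses. Lan & Syrgkanis (2024) obtain $(\log M)/n$ plus a fourth-order term for aggregating fixed CATE models. The aggregation step in Theorem 3 is a variant of their result. What we add there is the comparison with nuisance-dependent models and its optimality. Models with estimated inputs are also studied as generated-regressor problems (Mammen et al., 2012), and outcome equations that depend on the propensity go back to Heckman (1979).

**Black-box limits & higher orders:** We use the structure-agnostic framework of Balakrishnan et al. (2023), including their device of perturbing nuisances on tiny cells. In this framework, Jin et al. (2025) show that fourth-order squared error is optimal for the partially linear model with binary treatment. Known routes to higher orders use non-Gaussian treatment noise (Mackey et al., 2018; Jin et al., 2025), a likelihood (Bonhomme et al., 2024), or U-statistics with smooth or parametrized nuisances (Robins et al., 2008; Bonhomme et al., 2026). Gu et al. (2026) obtain gains from access to the nuisance model class. Theorem 6 uses none of these. To our knowledge, it is the first sixth-order guarantee for GRL classes.

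**Sequential methods:** The learner in Theorem 2 adapts exploration by optimization (Lattimore & Szepesvári, 2020). The role of mixtures parallels partial monitoring (Rustichini, 1999) and the convexified decision-estimation coefficient (Foster et al., 2022). Asking which bounds are attainable follows Foster et al. (2015). We also use averaged exponential weights (Juditsky et al., 2008) and antisymmetric pairwise tests (Baraud et al., 2017).

## 3 PRELIMINARIES: NUISANCES, STATES & TARGET ERROR

We observe $n$ independent copies of $Z=(X,T,Y)$. Here $T\in\{0,1\}$, and $X$ has law $Q$ on a standard Borel space. Write $\mu^{(t)}(x)=\mathbb E[Y|X=x,T=t]$ and $\tau_0=\mu^{(1)}-\mu^{(0)}$. Under consistency and ignorability, $\tau_0$ is the CATE.

Fix $\alpha\in(0,1/2)$ and $\sigma>1$. The model $\mathcal P(Q)$ consists of all laws with

$$\alpha\le e_0\le1-\alpha,\qquad |\mu^{(t)}|\le1,\qquad \mathbb E[Y^2|X,T]\le\sigma^2 .$$

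The bound one is a choice of scale. The estimates $\hat\eta=(\hat l,\hat e)$ of $\eta_0=(l_0,e_0)$ come from independent data. We treat them as fixed and clip them to $[-1,1]\times[\alpha,1-\alpha]$. Put $\delta\eta=\hat\eta-\eta_0=(\Delta l,\Delta e)$.

**States:** Let $V=(TY,(1-T)Y)$ and $W=(T,V)$. The *state* at $x$ is $m_0(x)=\mathbb E[W|X=x]=(e_0(x),a_0(x))$. It lies in the polytope

$$K=\{(e,a):\ \alpha\le e\le1-\alpha,\ a\in[-e,e]\times[-(1-e),1-e]\}.$$

A state determines $\mu^{(1)},\mu^{(0)}$ through $a=(e\mu^{(1)},(1-e)\mu^{(0)})$. It therefore determines $\tau$ and $l$, the latter being the sum of the coordinates of $a$.

**Target error:** A model is a measurable function $h(x,l,u)$ on $|l|\le1$, $\alpha\le|u|\le1-\alpha$. For a section $\gamma=h(x,\cdot)$, define

$$\bar\gamma(l,e)=e\gamma(l,1-e)+(1-e)\gamma(l,-e),\qquad \mathcal D\gamma(l,e)=\gamma(l,1-e)-\gamma(l,-e).$$

Since $\mu^{(t)}=l+(t-e)\tau$, the loss of $\gamma$ in state $m$ is

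$$\begin{aligned}\ell(\gamma,m)&=e\big(\gamma(l,1-e)-\mu^{(1)}\big)^2+(1-e)\big(\gamma(l,-e)-\mu^{(0)}\big)^2\\&=(\bar\gamma-l)^2+e(1-e)(\mathcal D\gamma-\tau)^2.\end{aligned} \tag{2}$$

The target error is $R(h)=\mathbb E\,\ell(h(X,\cdot),m_0(X))$. It differs from $\mathbb E(Y-h(X,l_0,T-e_0))^2$ by a constant. A class is *oracle-correct* if some member has $R(h)=0$. The penalty in (1), with derivatives taken at $(X,\hat l,T-\hat e)$, is

$$\Omega(h)=\mathbb E\big[(\partial_lh)^2(Y-\hat l)^2+(\partial_uh)^2(T-\hat e)^2\big].$$

A *learner* is a possibly randomized map from the sample to a model $\hat h$. It may use $\mathcal H$ and $\hat\eta$. Unless stated otherwise, $\mathcal H=\{h_1,\dots,h_M\}$ with $M\ge2$, $n\ge\log M$, and $|h_j|\le B$ for some $B\ge1$. Constants $c,C>0$ depend only on the constants in the assumptions in force.

## 4 MINIMAX TARGET-ERROR AND STRUCTURAL-DRIFT ANALYSES

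### 4.1 Exact analysis for an arbitrary class

A risk bound grants each comparator $h_j$ an *allowance* $\mathbb E\rho_j(X,m_0(X))$. For example, $\rho_j(x,m)=b_j+C|(l,e)-\hat\eta(x)|^2$ describes the bound $b_j+C\|\delta\eta\|_2^2$. The smallest amount by which a learner must exceed its allowances is

$$\mathfrak M_n=\inf_{\hat h}\sup_{P\in\mathcal P(Q)}\max_j\big\{\mathbb ER(\hat h)-R(h_j)-\mathbb E\rho_j(X,m_0(X))\big\}.$$

Assume that $h_j(x,\cdot)$ and $\rho_j(x,\cdot)$ are continuous, and that each $\rho_j$ is bounded and measurable. Put

$$\beta_j(x,m)=\ell(h_j(x,\cdot),m)+\rho_j(x,m),\qquad B_*=(B+1)^2+\max_j\|\rho_j\|_\infty .$$

**Definition 1 (Irreducible structural drift).** For a law $\nu$ on $K$, let $\mathcal B(\nu)=\mathbb E_\nu[e(1-e)\operatorname{Var}_\nu(\tau\,|\,l,e)]$. For a probability vector $p$ on $\{1,\dots,M\}$, set

$$S(x,p)=\sup_{\nu_1,\dots,\nu_M}\Big\{\mathcal B\Big(\sum_jp_j\nu_j\Big)-\sum_jp_j\int\beta_j(x,m)\,d\nu_j(m)\Big\},$$

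where the supremum is over laws on $K$ *with a common mean*. The irreducible drift is $S^*=\max_p\mathbb E_Q S(X,p)$.

**Theorem 2 (Exact minimax excess risk).** For every atomless $Q$,

$$S^*\le\mathfrak M_n\le S^*+CB_*\Big(\frac{\log M}{n}\Big)^{1/3},$$

where $C$ depends only on $\alpha$ and $\sigma$. The upper bound is attained by a learner that does not know $Q$.

*Proof.* See Appendix A.2. □

Thus a proposed bound of this form is attainable, up to a vanishing term, **if and only if $S^*\le0$**. The class need not be convex, differentiable or oracle-correct.

### 4.2 A sharp bound without the penalty term

Let $w=e_0(1-e_0)$ and $\|f\|_w^2=\mathbb E[wf^2]$. Define the *frozen contrast* $\tau_h(x)=\mathcal Dh(x,\hat\eta(x))$, and put

$$A_h=\sqrt{R(h)},\qquad D_h=\|\tau_h-\mathcal Dh(\cdot,\eta_0)\|_w .$$

**Theorem 3 (Bias-free risk bound).** There is a learner $\hat h=l+u\hat\tau(x)$, with $\hat\tau$ a convex combination of the frozen contrasts, such that for all $P\in\mathcal P(Q)$ and all $h\in\mathcal H$,

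$$\mathbb ER(\hat h)-R(h)\le2A_hD_h+D_h^2+C\big\|\,|\Delta e|\,|\delta\eta|\,\big\|_2^2+C\frac{\log M}n. \tag{3}$$

Suppose also, as for (1), that the models are $C^2$ in $(l,u)$ with derivatives bounded by $B$, and that $\operatorname{Var}(Y|X,T)\ge\sigma_{\min}^2>0$. Then

$$\mathbb ER(\hat h)-R(h)\le C\Big(\sqrt{\Omega(h)}\,\|\delta\eta\|_2+\|\delta\eta\|_2^2+\frac{\log M}n\Big). \tag{4}$$

For a class of any cardinality, minimizing the population R-loss over the closed convex hull of the frozen contrasts gives (3) and (4) without the term $(\log M)/n$.

*Proof.* See Appendix A.3. □

The last statement is the direct counterpart of (1). The learner does not need to know the nuisance error.

**Proposition 4 (Sharpness).** Let $Q$ be atomless, $\hat\eta\equiv(0,1/2)$ and $\omega,\varepsilon\in(0,1/2]$. Each statement below holds, for every $n$, for some two-element class whose values and first two derivatives are bounded by 48. The laws used have $\operatorname{Var}(Y|X,T)\ge\sigma^2-1$.

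1. Both models have $\Omega\le\sigma^2\omega^2$, and every learner has worst-case excess risk at least $(\omega\varepsilon+\varepsilon^2)/36$ over laws with $\|\delta\eta\|_2\le\varepsilon$.
2. Given $A,D\in[0,1/4]$, every learner has $\sup\{\mathbb ER(\hat h)-R(h)\}\ge2AD+D^2$. The supremum is over pairs $(P,h)$ with $\Delta e=0$, $A_h=A$ and $D_h=D$.
3. Every learner with values in $\mathcal H$ has worst-case excess risk at least $\varepsilon/8$ over laws for which either $\delta\eta=0$, or $\|\delta\eta\|_\infty=\varepsilon$ and $\Omega(h_0)=0$.

*Proof.* See Appendix A.4. □

Part 1 matches the nuisance terms of (4). Part 2 shows that the constants 2 and 1 in (3) are exact. Part 3 shows that (4) cannot hold in general for a learner that stays in $\mathcal H$, whatever penalty it uses.

## 5 A SIXTH-ORDER GENERALIZED R-LEARNER

**Self-consistency:** By (2), an oracle-correct model satisfies $l_0=\bar h(x,l_0,e_0)$. Partially linear models have $\bar h\equiv l$, so this equation carries no information. We now consider models for which it does.

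**Definition 5 (Transversal class).** A class is *transversal* if, for some $c_0>0$, every member $h$ has the following properties:

- It is $C^3$ in $(l,u)$ on a neighborhood of the domain, with derivatives bounded by $B$.
- It satisfies $|\partial_l\bar h-1|\ge c_0$.
- For every $(x,e)$, the equation $l=\bar h(x,l,e)$ has a solution $\lambda_h(x,e)\in[-1,1]$.

For example, a smooth model with $|h|\le1$ that is a uniform contraction in $l$ qualifies. The solution $\lambda_h$ is unique by monotonicity. Define

$$q_h(x,e)=\big(e\,h(x,\lambda_h,1-e),\ (1-e)\,h(x,\lambda_h,-e)\big)\in\mathbb R^2 .$$

By the implicit function theorem, $q_h$ has three uniformly bounded derivatives in $e$, which we denote by primes. The states in which $h$ is correct lie on the curve $e\mapsto(e,q_h(x,e))$.

**The osculating score:** Write $q_k=q_{h_k}$ and suppress $x$. Set

$$\psi_k(Z)=\det\big(V-q_k(\hat e)-q_k'(\hat e)(T-\hat e),\ q_k''(\hat e)\big). \tag{5}$$

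The term in $T-\hat e$ removes the linear bias. The quadratic bias is parallel to $q_k''(\hat e)$, so the determinant removes it. No additional nuisance has to be estimated.

**Identification:** The score must still distinguish the models. Define

$$d_{jk}(x)=\det\big(q_j(\hat e)-q_k(\hat e),\,q_k''(\hat e)\big),\qquad N_{jk}(x)=\max_e\big(|q_j-q_k|+|q_j'-q_k'|\big).$$

We require, for some $c_1>0$,

$$\|d_{jk}\|_2\ge c_1\|N_{jk}\|_2\quad\text{for all }j,k. \tag{6}$$

This condition involves only $\mathcal H$, $\hat e$ and $Q$. Section 6 verifies it for nonparametric and parametric families.

**Theorem 6 (Sixth-order risk bound).** If $\mathcal H$ is transversal and satisfies (6), there is a learner with values in $\mathcal H$ such that, for every $P\in\mathcal P(Q)$,

$$\mathbb ER(\hat h)\le C\Big(\min_{h\in\mathcal H}R(h)+\|\Delta e\|_6^6+\frac{\log M}{n}\Big).$$

The learner does not use $\hat l$.

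*Proof.* See Appendix A.5. □

For an oracle-correct class, propensity error $n^{-1/6}$ therefore suffices for the rate $(\log M)/n$. Fourth-order bounds ask for $n^{-1/4}$. For an infinite class, apply the theorem to an internal sup-norm $r$-net. This adds $Cr^2$ and replaces $M$ by the size of the net.

**Theorem 7 (Optimality of the exponent).** Let $G(t,l,u)$ be jointly $C^4$, with $\{G(t,\cdot)\}$ transversal for $t$ near $t_*$. Let $\lambda(t,e)$ and $q(t,e)$ be as above. Suppose that at $(t_*,e_*)$,

$$(e_*,q)\in\operatorname{int}K,\qquad\partial_tq\ne0,\qquad\det(q'',q''')\ne0 .$$

Let $Q$ be atomless and $\hat\eta\equiv(\lambda(t_*,e_*),e_*)$. Let $\mathcal H=\{G(t,\cdot):|t-t_*|\le r\}$ for a sufficiently small fixed $r$. There is $c>0$ such that, for all small $\varepsilon$, all $n$ and all learners with values in $\mathcal H$,

$$\sup_P\mathbb ER(\hat h)\ge c\,\varepsilon^6 .$$

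The supremum is over oracle-correct laws with $\|\Delta e\|_\infty\le\varepsilon$ and $\|\Delta l\|_\infty\le C\varepsilon$.

If moreover $\det(\partial_tq,q'')=0$ at $(t_*,e_*)$, the lower bound increases to $c\,\varepsilon^4$. If $\lambda$ does not depend on $t$, these bounds hold for all learners.

*Proof.* See Appendix A.6. □

When $\det(\partial_tq,q'')\neq0$, condition (6) holds by Section 6. For these families the limiting minimax risk within $\mathcal H$ is therefore of order $\varepsilon^6$ **exactly when this determinant is nonzero**. In particular, the identification condition cannot be dropped.

## 6 EXAMPLES

**An arbitrary CATE class:** Fix $b\in[0,1)$, and let $\Theta$ be any class of functions bounded by $1/2$. Consider

$$h_\theta(x,l,u)=b\,l+(1-b)(\mathbf 1\{u>0\}-u)^2+\theta(x)u,\qquad\theta\in\Theta .$$

The excluded value $b=1$ is the R-learner. Here $\bar h_\theta=bl+(1-b)e^2$ and $\mathcal Dh_\theta=\theta$. The class is transversal, with $\lambda=e^2$ and

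$$q_\theta=(e^3,\ e^2-e^3)+\theta\,e(1-e)\,(1,-1).$$

Hence $d_{\theta\theta'}=2\hat e(1-\hat e)(\theta-\theta')$ and $N_{\theta\theta'}\le C|\theta-\theta'|$, so (6) holds for every $\Theta$, $Q$ and $\hat e$. For finite $\Theta$ and an oracle-correct class, Theorem 6 and (2) give

$$\mathbb E\|\hat\theta-\tau_0\|_2^2\le C\Big(\|\Delta e\|_6^6+\frac{\log|\Theta|}{n}\Big).$$

This CATE estimate can be evaluated without the true nuisances. Also $\det(q'',q''')=-12$, and $\lambda$ is free of $\theta$. Theorem 7 at $(t_*,e_*)=(0,1/2)$ shows that no learner improves the exponent, even for constant effects.

**Parametric second stages:** Let $\{h_\theta\}$, $\theta\in\mathbb R^d$, be transversal and $C^4$ in $(\theta,l,u)$ with bounded derivatives. Let $g(x)\in\mathbb R^d$ have coordinates $\det(\partial_{\theta_i}q,q'')$, evaluated at $(\theta_*,x,\hat e(x))$. On a ball of radius $r$ around $\theta_*$, Taylor's theorem gives

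$$d_{\theta\theta'}=\langle g,\theta-\theta'\rangle+O(r|\theta-\theta'|),\qquad N_{\theta\theta'}\le C|\theta-\theta'| .$$

So (6) holds on a small ball whenever $\mathbb E[gg^\top]$ is nonsingular. If that ball is oracle-correct, a net gives risk of order $\|\Delta e\|_6^6+d(\log n)/n$.

## 7 CONCLUSIONS & DISCUSSION

We characterized the attainable excess-risk bounds for GRL classes and replaced (1) by a bound with optimal nuisance terms. We also showed that self-consistency of a nonlinear second stage can raise the order of nuisance robustness from four to six.

**Limitations.** The sixth-order rate relies on a restriction linking $l_0$ and $e_0$ that the partially linear model does not impose. It is therefore consistent with the lower bound of Jin et al. (2025). Under misspecification, Theorem 6 pays a constant multiple of the approximation error. The learner in Theorem 2 is not claimed to be computationally efficient, and we do not know whether its remainder exponent $1/3$ is optimal. Our finite-sample guarantees hold in expectation, and we report no experiments.

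## A PROOFS

### A.1 Two auxiliary lemmas

All three learners use the same update. Take measurable scores $\varphi_j(p,Z)$ with uniformly bounded second moments, and a step size $s>0$. Start from the uniform vector $p_1$ and set

$$p_{t+1,j}\propto p_{t,j}\exp\big([s\varphi_j(p_t,Z_t)]\big),$$

where $[y]$ clips $y$ to $[-1,1]$. Let $p$ be drawn uniformly from $p_1,\dots,p_n$, and let $Z$ be a fresh observation.

**Lemma 8 (Weighting).** With $\varphi_j=\varphi_j(p,Z)$, every $j$ satisfies

$$\mathbb E[\varphi_j-s\varphi_j^2]\le\mathbb E\sum_kp_k(\varphi_k+s\varphi_k^2)+\frac{\log M}{sn}.$$

*Proof.* For all real $y$, we have $y-y^2\le[y]$ and $\exp([y])\le1+y+y^2$. Put $y_{tk}=s\varphi_k(p_t,Z_t)$. Since $p_{n+1,j}\le1$,

$$\sum_t(y_{tj}-y_{tj}^2)\le\log M+\sum_t\log\sum_kp_{t,k}\exp([y_{tk}])\le\log M+\sum_{t,k}p_{t,k}(y_{tk}+y_{tk}^2).$$

Take expectations, use the independence of $p_t$ and $Z_t$, and divide by $sn$. □

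**Lemma 9 (Hidden mixing).** Let $Q$ be atomless. For each $x$, let $\nu_{x,1},\dots,\nu_{x,M}$ be laws on $K$ with a common mean, constant in $x$ on the cells of a countable measurable partition. Let $\mathcal P_j\subset\mathcal P(Q)$ contain the laws with $Y\in\{\pm\sigma\}$ and $m_0(x)\in\operatorname{supp}\nu_{x,j}$. Suppose that the sections of $\hat h$ lie in a set $\mathcal G$. Then, for every $n$, every probability vector $p$, and all bounded measurable $\beta_j$,

$$\max_j\sup_{P\in\mathcal P_j}\big\{\mathbb ER(\hat h)-\mathbb E\beta_j(X,m_0(X))\big\}\ge\mathbb E_Q\inf_{\gamma\in\mathcal G}\sum_jp_j\int\big(\ell(\gamma,m)-\beta_j(X,m)\big)\,d\nu_{X,j}.$$

*Proof.* Refine the partition into cells of mass at most $r$. Draw $j\sim p$. Then give each cell an independent state from the corresponding $\nu_{x,j}$. In state $(e,a)$ with $a=(a^{(1)},a^{(0)})$, use

$$\Pr(T=1,Y=\pm\sigma|X)=\tfrac12(e\pm a^{(1)}/\sigma),\qquad \Pr(T=0,Y=\pm\sigma|X)=\tfrac12(1-e\pm a^{(0)}/\sigma).$$

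This defines a law in $\mathcal P_j$, and these probabilities are affine in the state.

Let $X_0$ be an independent test covariate. Given $X_0$, the points $X_0,\dots,X_n$ occupy distinct cells with probability at least $1-(n+1)^2r$. Condition on such covariates. By affinity and the common means, the training responses are independent of $(j,m_0(X_0))$. The conditional expected test loss is therefore at least $\inf_{\gamma\in\mathcal G}\sum_jp_j\int\ell(\gamma,m)\,d\nu_{X_0,j}$.

On the remaining event the loss is nonnegative. The prior mean of the $\beta$ term is exactly the one displayed. Bound the maximum by the prior average and let $r\to0$. □

### A.2 Proof of Theorem 2

Let $\mathcal G_0$ be the set of continuous sections bounded by one. For any $\nu$, the integral $\int\ell(\gamma,m)\,d\nu$ is minimized over measurable sections by $\gamma(l,t-e)=\mathbb E_\nu[\mu^{(t)}|l,e]$. By (2), the minimum is $\mathcal B(\nu)$. By density of continuous functions in $L^2$ and clipping, this is also the infimum over $\mathcal G_0$.

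Write $F_j(\gamma,m)=\ell(\gamma,m)-\beta_j(x,m)$, so that $|F_j|\le B_*$ on $\mathcal G_0\times K$. The function $S$ is Lipschitz in $p$. It is also 1-Lipschitz in $(\beta_j(x,\cdot))_j$, viewed in the separable space $C(K)^M$ with the maximum norm. In particular, $S$ is measurable and the maximum defining $S^*$ exists.

**Lower bound.** Fix a maximizing $p$. Partition the covariate space countably so that $(\beta_j(x,\cdot))_j$ varies by at most $r$ on each cell. On each cell, use laws $\nu_j$ that are $r$-optimal at one of its points. Lemma 9 gives $\mathfrak M_n\ge S^*-3r$. Let $r\to0$.

**Upper bound, step 1: a local game.** Let $K$ contain the closed ball of radius $r_0=r_0(\alpha)$ around a point $m_c$. For $r\in(0,1]$, set

$$L=\frac{4B_*}{r\,r_0},\qquad\kappa=\frac{2B_*}{L^2}.$$

Fix $(x,p)$. For $\gamma\in\mathcal G_0$ and vectors $b_j\in\mathbb R^3$ with $|b_j|\le L$, define

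$$\Psi(\gamma,b)=\sum_jp_j\Big\{\max_{m\in K}\big[F_j(\gamma,m)-\langle b_j,m\rangle\big]+\kappa|b_j|^2\Big\}+\max_{\bar m\in K}\sum_jp_j\langle b_j,\bar m\rangle .$$

We claim that

$$\inf_{\gamma,b}\Psi(\gamma,b)\le S(x,p)+2B_*r. \tag{7}$$

Write $m_j$ for the mean of a law $\nu_j$ on $K$. Then $\Psi$ is the maximum over $(\nu_1,\dots,\nu_M,\bar m)$ of

$$\sum_jp_j\Big\{\int F_j(\gamma,m)\,d\nu_j+\langle b_j,\bar m-m_j\rangle+\kappa|b_j|^2\Big\}. \tag{8}$$

This expression is convex and continuous in $(\gamma,b)$. It is affine and weakly continuous in $(\nu,\bar m)$, which ranges over a compact convex set. Under these conditions, Sion's (1958) theorem allows the infimum and maximum to be exchanged.

So fix $(\nu,\bar m)$ and put $m'=(1-r)\bar m+rm_c$. For each $j$ we choose $b_j$ and a law $\nu_j'$ with mean $m'$.

- If $|m_j-\bar m|\le rr_0$, take $b_j=0$. Let $\nu_j'$ be $(1-r)\nu_j$ plus an atom of mass $r$ at $m_c+(1-r)(\bar m-m_j)/r\in K$. The $j$th brace in (8) is at most $\int F_j\,d\nu_j'+2B_*r$.
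- Otherwise take $b_j=L(m_j-\bar m)/|m_j-\bar m|$, and let $\nu_j'$ be the point mass at $m'$. The brace is at most $B_*-4B_*+2B_*\le\int F_j\,d\nu_j'$.

These bounds hold for every $\gamma$. Taking the infimum over $\gamma$ proves (7).

We may choose $(\gamma,b)$ measurably in $(x,p)$ with $\Psi\le S(x,p)+3B_*r$. Indeed, $S$ and $\Psi$ are Lipschitz in $((\beta_j(x,\cdot))_j,p)$, uniformly in $(\gamma,b)$. It suffices to use one near-minimizer on each cell of a fine countable partition.

**Step 2: scores.** With this choice at $(X,p)$, set

$$\varphi_j=\max_{m\in K}\big[F_j(\gamma,m)-\langle b_j,m\rangle\big]+\langle b_j,W\rangle+\tfrac\kappa2|b_j|^2 .$$

Then $|\varphi_j|\le2B_*+|b_j|(|W|+\max_K|m|)$. Hence $\mathbb E[\varphi_j^2|X,p]\le8B_*^2+C_1|b_j|^2$, where $C_1$ depends only on $\sigma$.

Take $s=\kappa/(2C_1)$, which is of order $r^2/B_*$. Since $\mathbb E[W|X]=m_0(X)\in K$,

$$\mathbb E[\varphi_j-s\varphi_j^2\,|\,X,p]\ge F_j(\gamma,m_0(X))-8sB_*^2,$$

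$$\sum_kp_k\,\mathbb E[\varphi_k+s\varphi_k^2\,|\,X,p]\le\Psi(\gamma,b)+8sB_*^2 .$$

Output $\hat h(x,\cdot)=n^{-1}\sum_t\gamma_{x,p_t}$. Lemma 8, convexity of $\ell$ in $\gamma$, and the independence of $p$ and $X$ give

$$\mathbb ER(\hat h)-\mathbb E\beta_j(X,m_0(X))\le S^*+CB_*\Big(r+\frac{\log M}{nr^2}\Big).$$

Choose $r=((\log M)/n)^{1/3}$. No step of the construction uses $Q$. □

### A.3 Proof of Theorem 3

Put $\tau_j=\tau_{h_j}$, $\tau_p=\sum_kp_k\tau_k$ and $v_j=\tau_j-\tau_p$. Let $c_2=\alpha(1-\alpha)/2$, so that $w\ge2c_2$. Use the scores

$$\psi=(T-\hat e)\big(Y-\hat l-(T-\hat e)\tau_p\big),\qquad\varphi_j=2\psi v_j-c_2v_j^2 .$$

Since $\operatorname{Cov}(T,Y|X)=w\tau_0$,

$$\mathbb E[\psi|X,p]=w(\tau_0-\tau_p)+b,\qquad b=\Delta e\,(\Delta l-\tau_p\Delta e).$$

Also $\mathbb E[\varphi_j^2|X,p]\le C_2v_j^2$ for a constant $C_2$. Take $s=c_2/(2C_2)$.

Because $\sum_kp_kv_k=0$, the expectation on the right of Lemma 8 is nonpositive. The left side is at least

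$$\mathbb E\big[w(\tau_p-\tau_0)^2-w(\tau_j-\tau_0)^2+(w-\tfrac32c_2)v_j^2+2bv_j\big]. \tag{9}$$

The last two terms sum to at least $-2b^2/c_2$. With $\hat\tau=n^{-1}\sum_t\tau_{p_t}$, Jensen's inequality and (2) give

$$\mathbb ER(\hat h)=\mathbb E\|\hat\tau-\tau_0\|_w^2\le\|\tau_h-\tau_0\|_w^2+C\big\|\,|\Delta e|\,|\delta\eta|\,\big\|_2^2+C\frac{\log M}n. \tag{10}$$

By (2) again, $\|\mathcal Dh(\cdot,\eta_0)-\tau_0\|_w\le A_h$. The triangle inequality now proves (3).

For (4), put $z=\tau_h-\mathcal Dh(\cdot,\eta_0)$ and $g_h^2=\sum_{t=0}^1|\nabla_{l,u}h(X,\hat l,t-\hat e)|^2$. Boundedness gives

$$\|\tau_h-\tau_0\|_w^2\le R(h)+C\,\mathbb E|z| .$$

Taylor's theorem at $\hat\eta$ gives $|z|\le C(g_h|\delta\eta|+|\delta\eta|^2)$. Overlap and the variance lower bound give $\Omega(h)\ge\alpha\min(\sigma_{\min}^2,\alpha^2)\,\mathbb Eg_h^2$. By Cauchy–Schwarz,

$$\mathbb E|z|\le C\big(\sqrt{\Omega(h)}\,\|\delta\eta\|_2+\|\delta\eta\|_2^2\big).$$

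Substituting into (10) and using $|\Delta e|\le1$ proves (4).

Finally, the population R-loss $\mathbb E(Y-\hat l-(T-\hat e)\tau)^2$ is continuous and strongly convex on $L^2(Q)$. It has a minimizer $\tau^*$ on the closed convex hull, and $|\tau^*|\le2B$. With $\tau^*$ in place of $\tau_p$, optimality gives $\mathbb E[\psi(\tau_h-\tau^*)]\le0$ for every $h$. Thus (9) is nonpositive, and the rest of the argument is unchanged. □

### A.4 Proof of Proposition 4

All states used here have $e=1/2$, where the state is affine in $(l,\tau)$. Choose a set $E$ with $Q(E)=\pi$. Outside $E$, take $(l,\tau)=(0,0)$. On $E$, under hypothesis $j\in\{-1,1\}$, take $(l,\tau)=\pm(z,jy)$ with equal probabilities, where $0\le z\le1/2$ and $0\le y\le1$. These states lie in $K$, and the two hypotheses have the same mean.

For odd functions $\xi$ and $\chi$, let $h_j=\xi(l)+j\chi(l)u$. Under hypothesis $j$, (2) gives

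$$R(h_j)=\pi\big[(\xi(z)-z)^2+(y-\chi(z))^2/4\big].$$

Under the equal mixture of the hypotheses, $\mathcal B=y^2/4$ on $E$. By Lemma 9, the worst-case excess over $h_j$ is at least

$$\pi\Big[\frac{2y\chi(z)-\chi(z)^2}{4}-(\xi(z)-z)^2\Big]. \tag{11}$$

*Part 1.* If $\omega\ge8\varepsilon$, take $\pi=1$, $z=\varepsilon$, $y=1$, $\xi=0$ and $\chi(l)=\omega l$. Then $\Omega\le\sigma^2\omega^2/4$, and (11) is at least $\omega\varepsilon/4$.

If $\omega<8\varepsilon$, take $\pi=4\varepsilon^2$, $z=y=1/2$ and $\xi(l)=\chi(l)=4l^3$. Then $\Omega=0$, and (11) equals $\varepsilon^2/4$. In both cases $\|\delta\eta\|_2=\varepsilon$, and the claim follows.

*Part 2.* Take $\pi=1$, $z=1/2$, $y=2(A+D)$, $\xi(l)=l$ and $\chi(l)=4Dl$. Then $A_{h_j}=A$ and $D_{h_j}=D$, and (11) equals $2AD+D^2$.

*Part 3.* Take $h_1=lu$ and $h_2\equiv\sqrt\varepsilon/2$, so that $\Omega(h_2)=0$. Under hypothesis 1, let $(l,\tau)=(0,0)$. Then $\delta\eta=0$, and the loss of $h_2$ exceeds that of $h_1$ by $\varepsilon/4$.

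Under hypothesis 2, let $(l,\tau)=\pm(\varepsilon,-1)$ with equal probabilities. The mean loss of $h_1$ exceeds that of $h_2$ by

$$\frac{(1+\varepsilon)^2-1}{4}-\frac\varepsilon4\ge\frac\varepsilon4 .$$

Lemma 9 with $\mathcal G=\mathcal H$, equal weights and $\beta_j=\ell(h_j,\cdot)$ gives $\varepsilon/8$. Whenever such a learner has positive excess over $h_2$, the best model is $h_0=h_2$. This completes the claim. □

### A.5 Proof of Theorem 6

**Step 1: loss and distance to the curve.** For every member $h$ and every state $m=(e,a)$, we show

$$c\,|a-q_h(e)|^2\le\ell(h(x,\cdot),m)\le C|a-q_h(e)|^2. \tag{12}$$

Transversality and (2) give $c_0|l-\lambda_h|\le|\bar h(l,e)-l|\le\sqrt\ell$. Overlap gives $|\mu^{(t)}-h(l,t-e)|\le\sqrt{\ell/\alpha}$. Since $h$ is Lipschitz in $l$, the first inequality follows.

Conversely, $l$ and $\lambda_h$ are the coordinate sums of $a$ and $q_h(e)$. Thus $|l-\lambda_h|\le\sqrt2\,|a-q_h(e)|$. Also $|\mu^{(t)}-h(\lambda_h,t-e)|\le|a-q_h(e)|/\alpha$. The Lipschitz property gives the second inequality.

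**Step 2: cubic bias.** Expand $q_k(e_0)$ to second order around $\hat e$. The quadratic term is parallel to $q_k''(\hat e)$, so (5) yields

$$\mathbb E[\psi_k|X]=\det\big(a_0-q_k(e_0),\,q_k''(\hat e)\big)+O(|\Delta e|^3).$$

Let $h_j$ minimize $R$ over $\mathcal H$, and put $\zeta=|a_0-q_j(e_0)|+|\Delta e|^3$. By (12),

$$\|\zeta\|_2^2\le C\big(R(h_j)+\|\Delta e\|_6^6\big).$$

Between $\hat e$ and $e_0$, the function $q_j-q_k$ changes by at most $N_{jk}|\Delta e|$. Hence

$$\mathbb E[\psi_j|X]=O(\zeta),\qquad\mathbb E[\psi_k|X]=d_{jk}+O(N_{jk}|\Delta e|+\zeta). \tag{13}$$

**Step 3: pairwise tests.** Define $\Xi_{ik}=d_{ik}\psi_k-d_{ki}\psi_i$, so that $\Xi_{ik}=-\Xi_{ki}$. We have $|d_{ik}|,|d_{ki}|\le CN_{ik}$ and $\mathbb E[\psi_k^2|X]\le C$. Therefore

$$\mathbb E\,\Xi_{ik}^2\le C_3\|N_{ik}\|_2^2$$

for a constant $C_3$. By (6) and (13),

$$\mathbb E\,\Xi_{jk}\ge c_1^2\|N_{jk}\|_2^2-C\,\mathbb E\big[N_{jk}^2|\Delta e|+N_{jk}\zeta\big].$$

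For any $r>0$, we have $|\Delta e|\le r+r^{-2}|\Delta e|^3$. As $N_{jk}$ is bounded,

$$N_{jk}^2|\Delta e|\le rN_{jk}^2+Cr^{-2}N_{jk}\zeta .$$

Choose $r$ to be a small constant and apply Young's inequality to $N_{jk}\zeta$. This gives

$$\mathbb E\,\Xi_{jk}\ge\tfrac12c_1^2\|N_{jk}\|_2^2-C\|\zeta\|_2^2. \tag{14}$$

**Step 4: the learner.** Run the update of Appendix A.1 with $\varphi_i=\sum_kp_k\Xi_{ik}$ and $s=c_1^2/(20C_3)$. Output $h_k$ with $k$ drawn from $p$.

Put $U=\mathbb E\sum_kp_k\|N_{jk}\|_2^2$. Antisymmetry gives $\sum_ip_i\varphi_i=0$. Jensen's inequality and $N_{ik}\le N_{ij}+N_{jk}$ give

$$\mathbb E\varphi_j^2\le C_3U,\qquad\mathbb E\sum_ip_i\varphi_i^2\le4C_3U .$$

Lemma 8 and (14) now imply

$$\big(\tfrac12c_1^2-5sC_3\big)U\le C\|\zeta\|_2^2+\frac{\log M}{sn}.$$

The coefficient on the left is $c_1^2/4$. Finally, (12) gives $R(h_k)\le C(R(h_j)+\|N_{jk}\|_2^2)$. Averaging over $k$ proves the theorem. □

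### A.6 Proof of Theorem 7

**Matching the means.** Let $\Gamma_t(e)=(e,q(t,e))$, which is jointly $C^4$ near $(t_*,e_*)$. Let $J$ be the matrix with columns $\Gamma'$, $\Gamma''/2$ and $\Gamma'''/6$ at that point. Its first row is $(1,0,0)$ and $\det(q'',q''')\ne0$, so $J$ is invertible. Define affine coordinates

$$\Lambda(m)=\operatorname{diag}(\varepsilon^{-1},\varepsilon^{-2},\varepsilon^{-3})\,J^{-1}\big(m-\Gamma_{t_*}(e_*)\big).$$

Take $(z_1,\dots,z_4)=(-1,-\frac13,\frac13,1)$ and $e_i=e_*+\varepsilon z_i$. Taylor's theorem gives

$$\Lambda(\Gamma_{t_*}(e_i))=(z_i,z_i^2,z_i^3)+O(\varepsilon).$$

The four limiting points are affinely independent, by the Vandermonde determinant. Hence there is $c_3>0$ such that, for small $\varepsilon$, every point within $c_3$ of the centroid of the $\Lambda(\Gamma_{t_*}(e_i))$ is a convex combination of them with all weights at least $1/8$.

Set $t_1=t_*+c_4\varepsilon^3$ with $c_4$ a small constant. Then

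$$\big|\Lambda(\Gamma_{t_1}(e_i))-\Lambda(\Gamma_{t_*}(e_i))\big|\le Cc_4\le c_3. \tag{15}$$

Let $\nu_1$ be uniform on the points $\Gamma_{t_1}(e_i)$. By (15), there is a law $\nu_*$ on the points $\Gamma_{t_*}(e_i)$ with the same mean and all weights at least $1/8$.

For small $\varepsilon$, all these states lie in $K$ and satisfy $|\Delta e|\le\varepsilon$ and $|\Delta l|\le C\varepsilon$. The models $G(t_1,\cdot)$ and $G(t_*,\cdot)$ have zero loss on the supports of $\nu_1$ and $\nu_*$, respectively.

**Separating the losses.** Since $\partial_tq\ne0$, we have $|q(t,e)-q(\tilde t,e)|\ge c|t-\tilde t|$ near $(t_*,e_*)$. By (12), every $G(t,\cdot)\in\mathcal H$ has mean loss under $(\nu_1+\nu_*)/2$ at least

$$c\big((t-t_1)^2+(t-t_*)^2\big)\ge\tfrac c2(t_1-t_*)^2 .$$

Lemma 9 with $\beta_j=0$ gives the lower bound $c\,\varepsilon^6$.

Suppose that $\lambda$ does not depend on $t$. Then $\Gamma_{t_1}(e_i)$ and $\Gamma_{t_*}(e_i)$ share the same $(l,e)$. Since $a=(el,(1-e)l)+e(1-e)\tau\,(1,-1)$, their values of $\tau$ differ by at least $c|t_1-t_*|$. Each has weight at least $1/16$ in the mixture. Hence $\mathcal B((\nu_1+\nu_*)/2)\ge c(t_1-t_*)^2$, and the bound holds for all learners.

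**The degenerate case.** Suppose that $\det(\partial_tq,q'')=0$ at $(t_*,e_*)$. Then $\partial_t\Gamma$ is a multiple of $\Gamma''$ there. Take instead $t_1=t_*+c_4\varepsilon^2$, so that

$$\Gamma_{t_1}(e_i)-\Gamma_{t_*}(e_i)=c_4\varepsilon^2\big(\partial_t\Gamma_{t_*}(e_*)+O(\varepsilon)\big).$$

The linear part of $\Lambda$ scales the leading term by $\varepsilon^{-2}$ and the remainder by at most $C\varepsilon^{-3}$. So (15) holds again, and the same argument gives the lower bound $c(t_1-t_*)^2$, now of order $\varepsilon^4$. □
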